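# Ping-Pong Coding off the Wagner Surface: A Strict Broadcast Advantage and Its Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders that observe correlated Gaussian sources and overhear each other can refine their descriptions in turns, at the sum-rate of encoders that hear nothing. We give a refinement problem in which overhearing strictly lowers the sum-rate. One encoder must deliver a preview of its source at quadratic distortion $D$ and then fall silent. After a last, uncharged message from the other encoder, that source must be known at distortion $D'$. We minimize the sum-rate up to the preview, assuming that the correlation is nonzero and that both distortion constraints are active.

Without overhearing, the minimum is the Heegard–Berger rate. With a non-Gaussian three-stage code, an overheard message of small rate $r$ lowers the sum-rate, its own rate included, by at least a constant times $r\log^2(1/r)$. Four stages give a constant times $r^{2/3}$. We also prove a converse for any number of stages, which is tight to first order when $D\to0$, $D'/D\to0$ and $r$ is proportional to $D$. In this limit, overhearing can double the rate saved by the correlation, and can do no more.

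## I. Introduction

A battery-powered camera is often asked for a coarse picture at once and a fine one later. Suppose that a neighbor with a correlated view will upload its own picture anyway. The camera can then send a preview, add some bits that become useful after the upload, and switch off. It can also listen to the neighbor before switching off. We ask whether listening saves more bits than the neighbor spends.

Chen, Barrenetxea and Vetterli [1] introduced DiSAC2, a ping-pong scheme in which two overhearing encoders take turns. For Gaussian sources, each of its three stages lies on the *Wagner surface*, the minimum sum-rate of two encoders with no link [3]. The scheme is developed further in [2]. In these results every bit is used as soon as it arrives, and overhearing only matches the sum-rate of separate encoding. Our camera pays for some bits in advance, so its preview lies off the surface. There the match becomes a strict gain.

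Let the sources have unit variances and correlation $\rho$, with $0<|\rho|<1$. Put $\gamma=\rho^2/(1-\rho^2)$ and $d=\gamma D$. Both constraints are active when $0<D<1$ and $0<D'<D/(1+d)$, which we assume throughout.

A camera that ignores its neighbor needs rate $\frac12\log(1/D')$. Let $G_k(r)$ be the largest saving from this figure with $k$ stages. Every message before the preview is charged, and the neighbor's share is at most $r$. We prove the following.

1. If the camera does not listen, the best saving is $G_{\rm HB}=\frac12\log(1+d)$. Jointly Gaussian ping-pong descriptions, decoded at the base station and followed by a Wyner–Ziv layer, do no better (Proposition 1).
2. For small $r$, we have $G_3(r)\ge G_{\rm HB}+c\,r\log^2(1/r)$ and $G_4(r)\ge G_{\rm HB}+c\,r^{2/3}$, where $c>0$ depends on $(\rho,D,D')$ (Theorems 1 and 2). The gain per overheard bit is therefore unbounded, already in the three-stage setup of [1].
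3. For every $k$ and $r$,
$$G_k(r)\le d-\tfrac12\big(\sqrt d-\sqrt{2r}\big)_+^2 .$$
Four stages attain this bound up to a factor $1+o(1)$ when $\rho$ and $r/d$ are fixed, $D\to0$ and $D'/D\to0$ (Theorems 3 and 4).

Sec. II reviews earlier work. Sec. III gives the setup and the three-stage code. Sec. IV treats more stages and proves the converse.

## II. Related work

### A. Multiterminal source coding

The quadratic Gaussian two-encoder region was found in [3], and [5] gives a short converse. Encoders that see each other's messages go back to Kaspi and Berger [6]. Interactive lossy coding is studied in [7] for two terminals and in [8] for three.

Ma and Ishwar [9] showed that interaction can lower the Wyner–Ziv sum-rate, using a binary source with an erasure distortion. No quadratic Gaussian example of that kind exists, because the Gaussian Wyner–Ziv problem has no rate loss. Our results show that a preview constraint creates one.

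### B. Successive approximation coding

A single Gaussian source is successively refinable [10]. When the neighbor is silent until the preview, our problem is that of Heegard and Berger [4].

The closest earlier result concerns Kaspi's variant [11], in which the encoder knows the side information. Perron, Diggavi and Telatar [12] showed that this knowledge lowers the Gaussian rate. There it is complete, free, and hidden from the first decoder. Here it must be broadcast and paid for.

Several of our tools have precedents. Perturbing a Gaussian solution to show that it is suboptimal follows Abbe and Zheng [13], who use Hermite polynomials where we use sinusoids. The four-stage code uses threshold decoding with an acknowledgement, as in [14]. Its gain comes from a finite inner blocklength, an effect found in another distributed problem in [15]. An infinite slope in the cooperation rate is known for multiple-access channels [16]. Resampling a channel output, as in Proposition 1, is a device from relay converses [17].

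## III. Three-stage coding with a preview

### A. Setup and notations

Logarithms are natural. After rescaling the two sources, blocks of length $n$ satisfy
$$X\sim\mathcal N(0,\gamma I),\qquad Y=X+Z,\qquad Z\sim\mathcal N(0,I),$$
with $Z$ independent of $X$. The distortion targets become $d=\gamma D$ and $d'=\gamma D'$, and our standing assumption is
$$0<d<\gamma,\qquad 0<d'<\frac d{1+d}.\tag{1}$$

In a $k$-stage code, $k\ge2$, the encoders ENCx and ENCy alternately broadcast fixed-length messages $C_1,\dots,C_k$. Each message is a function of the speaker's source and the earlier messages. All terminals may share randomness that is independent of the sources. We name the encoders so that ENCy speaks last.

The base station (BS) computes a preview $\hat X$ from $C_1,\dots,C_{k-1}$ and a final estimate $\hat X'$ from all the messages. We require
$$\mathbb E|X-\hat X|^2\le nd,\qquad \mathbb E|X-\hat X'|^2\le nd'.$$
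Let $R_k(r)$ be the infimum of the total rate of $C_1,\dots,C_{k-1}$ when ENCy's share of it is at most $r$. As usual, $n$ is arbitrary and each constraint need only hold up to an arbitrarily small slack. The *saving* is
$$G_k(r)=\tfrac12\log(\gamma/d')-R_k(r).$$
It is nondecreasing in $k$ and $r$. For $k=3$ this is the setup of [1] with the names of the sources exchanged, and the objective is $R_1+R_2$.

We describe codes through test channels. In a *protocol* on blocks of length $N$, the encoders produce $\Pi=(\Pi_1,\dots,\Pi_{k-1})$ in the order above. They may use private randomness, and the messages may be continuous. We require $I(X,Y;\Pi)<\infty$ and define
$$g(\Pi)=\frac{I(X;Y)-I(Y;\Pi)}N=\frac{h(Y|\Pi)}N-\frac12\log 2\pi e.\tag{2}$$

Put $s=d'/(1-d')$, so that $s<d$ by (1). Let ENCx generate a Gaussian vector $U$ from $X$ such that $X-U\sim\mathcal N(0,sI)$ is independent of $U$. Given $(U,Y)$, each letter of $X$ then has variance $s/(1+s)=d'$. A protocol is *admissible* if ENCx uses $X$ only through $U$. For such a protocol $I(X;\Pi|Y)\le I(X;U|Y)<\infty$.

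**Lemma 1.**

(a) *Let $\Pi$ consist of the shared randomness and the first $k-1$ messages of a code with final distortion at most $d'$. The saving of the code is at most $g(\Pi)$.*

(b) *Suppose that an admissible protocol allows an estimate with $\mathbb E|X-\hat X(\Pi)|^2\le Nd$, and that the sum of $I(Y;\Pi_j|\Pi_1,\dots,\Pi_{j-1})$ over the turns of ENCy is at most $Nr$. Then $G_k(r)\ge g(\Pi)$.*

*Proof.* For (a), $\hat X'$ is a function of $(Y,\Pi)$, so $h(X|Y,\Pi)\le\frac n2\log2\pi ed'$. The charged rate $R$ therefore satisfies
$$nR\ge I(Y;\Pi)+I(X;\Pi|Y)\ge I(Y;\Pi)-I(X;Y)+\tfrac n2\log(\gamma/d').$$
Part (b) combines standard coding theorems and is proved in the Appendix. ∎

The preview should thus say as little as possible about $Y$. Information about $Y$ does not help the final estimate, since ENCy already has it.

### B. Two benchmarks

**Proposition 1.** *Assume (1) and let $G_{\rm HB}=\frac12\log(1+d)$.*

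(a) *If the messages of ENCx may not depend on those of ENCy, the best saving is $G_{\rm HB}$ for all $k$ and $r$.*

(b) *Consider a protocol with preview distortion at most $d$, any number of stages and any $N$. If $(X,Y,\Pi)$ is jointly Gaussian, or the protocol is a time-sharing of such protocols, then $g(\Pi)\le G_{\rm HB}$.*

*Proof.* (a) Let ENCx draw from $U$ a Gaussian $V$ such that $X-V$ has variance $d$ and is independent of $V$. Then $g(V)=G_{\rm HB}$. This is the scheme of [4].

For the converse, let $A$ consist of the shared randomness and ENCx's messages. Let $B=B(Y,A)$ be ENCy's messages before the preview. Draw an independent copy $Z^*$ of $Z$ and put $B^*=B(X+Z^*,A)$. Then $(X,A,B^*)$ has the law of $(X,A,B)$ and is independent of $Z$. Hence $\mathbb E|Y-\hat X(A,B^*)|^2\le n(1+d)$, which gives $I(X;Y|A,B^*)\le nG_{\rm HB}$. Also,
$$I(X;B^*|A)=I(X;B|A)\le I(Y;B|A).$$
It follows that
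$$\begin{aligned}
ng(\Pi)&=I(X;Y|A)-I(Y;B|A)\\
&\le I(X;B^*|A)+I(X;Y|A,B^*)-I(Y;B|A)\le nG_{\rm HB}.
\end{aligned}$$

(b) Each message multiplies the conditional density of $(X,Y)$ by a function of the speaker's source. Given $\Pi$, the only factor of this density that involves both variables is therefore $e^{\langle x,y\rangle}$.

In the Gaussian case, it follows that $Y$ given $(X,\Pi)$ has some covariance $S\preceq I$, and mean $SX$ plus a function of $\Pi$. With $K=\operatorname{Cov}(X|\Pi)$,
$$\det\operatorname{Cov}(Y|\Pi)=\det S\cdot\det(I+S^{1/2}KS^{1/2})\le(1+\operatorname{tr}K/N)^N .$$
This proves the bound. Time-sharing preserves it, by concavity of $\log(1+d)$. ∎

Part (b) covers the test channels of DiSAC2. It concerns descriptions that the BS recovers before the preview, and makes no claim about other uses of Gaussian codebooks.

### C. Coding procedure

We take $N=1$. Let $a$ lie in a fixed compact neighborhood of $d$ inside $(s,\gamma)$. Under a reference law $P_0$, let $V,T,E,Z$ be independent centered Gaussians with variances $\gamma-a$, $a-s$, $s$ and $1$, and let
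$$U=V+T,\qquad X=U+E,\qquad Y=X+Z.$$
Let $W$ be uniform on $[0,2\pi)$ and independent of these variables. In Secs. III-C and III-D, $\mathbb E_0$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to $P_0$.

For a frequency $\omega>0$, define
$$\Phi_1=\omega\Big(V+\frac{1+a}{a-s}\,T\Big),\qquad \Phi_2=\omega\,\frac{1+\gamma}{\gamma-a}\,V,$$
and put $L_j=\omega Y-\Phi_j$ and $\alpha_j=e^{\operatorname{Var}(L_j)/2}$. Direct calculation gives
$$\operatorname{Cov}(\Phi_j,U)=\operatorname{Cov}(\Phi_j,Y)=\omega(1+\gamma),\qquad \mathbb E_0[\Phi_1|V,Y]=\omega Y.\tag{3}$$
In particular, $\operatorname{Var}L_j=\operatorname{Var}\Phi_j-\operatorname{Var}(\omega Y)$.

There is a constant $K_0>0$, independent of $a$ and $\omega$, with $\alpha_j\le e^{K_0\omega^2}$. Given a small $r$, set
$$\omega^2=\frac{\log(1/r)}{4K_0},\qquad \eta=\sqrt{2r},\qquad \zeta=\frac{\eta\,\omega^2}2 .\tag{4}$$
Then $\alpha_j\le r^{-1/4}$. As $r\to0$, we have $\zeta\alpha_j\to0$ and $\eta=o(\zeta)$.

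*1) First stage.* ENCy draws a phase $W$ with density
$$\frac{1+\eta\cos(\omega Y-w)}{2\pi}.$$
Bounding the divergence from the uniform law by the $\chi^2$-divergence gives $I(Y;W)\le\eta^2/2=r$.

*2) Second stage.* ENCx overhears $W$ and draws $V$ from the kernel $(1+f)\,P_0(dv|U)$, where
$$f=\zeta\big[\alpha_1\cos(\Phi_1-W)-\alpha_2\cos(\Phi_2-W)\big]$$
is evaluated with $T=U-V$. The preview is $\hat X=V$.

We check that this is a probability kernel. For small $r$ we have $|f|<1$. If $\Phi$ and a vector $F$ are centered and jointly Gaussian, and $\bar\Phi=\mathbb E_0[\Phi|F]$, then
$$\mathbb E_0\big[e^{i\Phi+\operatorname{Var}(\Phi)/2}\,\big|\,F\big]=e^{i\bar\Phi+\operatorname{Var}(\bar\Phi)/2}.$$
By (3), $\Phi_1$ and $\Phi_2$ have the same conditional mean given $U$. Hence $\mathbb E_0[f|U,W]=0$, as required. The same identity gives
$$\mathbb E_0[f|V,Y,W]=\zeta\cos(\omega Y-W)-\zeta\alpha_2\cos(\Phi_2-W).\tag{5}$$
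As in the proof of Lemma 1(b), ENCx appends a Wyner–Ziv description of $U$.

*3) Third stage.* ENCy decodes that description, estimates $X$, and forwards the estimate.

*4) Comments on coding.* The term with $\Phi_2$ normalizes the kernel. It depends only on $(V,W)$, so it hardly affects the conditional law of $Y$ at the BS. We will see that the perturbation correlates the preview error with $Z$ by an amount of order $\eta\zeta\omega^2$, at an entropy cost of order $(\eta+\zeta)^2$. The factor $\omega^2$ makes the gain per bit unbounded.

### D. The gain of three stages

**Theorem 1.** *Assume (1). There are $c,r_0>0$, depending on $(\gamma,d,d')$, such that*
$$G_3(r)\ge G_{\rm HB}+c\,r\log^2(1/r)\qquad\text{for }0<r<r_0 .$$
*In particular, overhearing strictly lowers the minimum sum-rate for every $r>0$.*

*Proof.* The protocol $\Pi=(W,V)$ is admissible. The joint law of all the variables has density $(1+\eta\cos(\omega Y-W))(1+f)$ with respect to $P_0$. Averaging over $W$ leaves
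$$1+\tfrac{\eta\zeta}2\,(\alpha_1\cos L_1-\alpha_2\cos L_2).$$
For centered jointly Gaussian $A,B,L$,
$$\mathbb E_0[AB\cos L]=\big(\operatorname{Cov}(A,B)-\operatorname{Cov}(A,L)\operatorname{Cov}(B,L)\big)\,e^{-\operatorname{Var}(L)/2}.$$
The covariances we need are
$$\operatorname{Cov}(X-V,L_1)=-\omega,\qquad \operatorname{Cov}(X-V,L_2)=\omega a,\qquad \operatorname{Cov}(Z,L_j)=\omega .$$
Since $\eta\zeta\omega^2/2=\zeta^2$, we obtain
$$\mathbb E(X-V)^2=a+\zeta^2(a^2-1),\qquad \mathbb E[(X-V)Z]=\zeta^2(1+a).\tag{6}$$
For small $r$, choose $a=d+O(\zeta^2)$ so that the first expression equals $d$. Then
$$\mathbb E(Y-V)^2=1+d+2\zeta^2(1+a).$$

Let $\mathcal D$ be the average divergence of the law of $Y$ given $(V,W)$ from $\mathcal N(V,1+a)$. By (2) and the concavity of the logarithm,
$$g(\Pi)=\tfrac12\log(1+a)+\frac{d-a}{2(1+a)}+\zeta^2-\mathcal D\ \ge\ G_{\rm HB}+\zeta^2-\mathcal D.\tag{7}$$

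It remains to bound $\mathcal D$. By (5), the conditional density of $Y$ relative to $\mathcal N(V,1+a)$ is proportional to
$$\big(1+\eta\cos(\omega y-W)\big)\big(1+\zeta'\cos(\omega y-W)\big),\qquad \zeta'=\frac{\zeta}{1-\zeta\alpha_2\cos(\Phi_2-W)} .$$
Uniformly in $(V,W)$, we have $\zeta'=(1+o(1))\zeta$. The logarithm $\ell(y)$ of this product thus ranges over an interval of length at most $(2+o(1))\zeta$.

Tilting a law by $e^{\ell}$ gives divergence $\int_0^1t\,v(t)\,dt$, where $v(t)$ is the variance of $\ell$ under the tilt $e^{t\ell}$. This variance is at most a quarter of the squared length of the interval. Hence $\mathcal D\le(\frac12+o(1))\zeta^2$.

Now (7) gives $g(\Pi)\ge G_{\rm HB}+(\frac14-o(1))\,r\omega^4$. The theorem follows from (4) and Lemma 1(b). ∎

## IV. Extension to the case of many stages

### A. A four-stage coding procedure

With one more stage, ENCy can report how lucky a block has been. ENCx narrows one layer of its description down to a list, slightly longer than ENCy can usually resolve. If ENCy resolves it anyway, the layer has reached ENCy cheaply. If not, ENCx reveals the layer to everyone, and it improves the preview.

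The parameters are a block length $N$ and numbers $a\ge s$, $\beta>0$, $z>0$ and $\epsilon\in(0,1)$. Put
$$\delta=\beta(1+a),\qquad \sigma=\sqrt{N\beta},\qquad \theta=\tfrac N2\log(1+\beta)+z\sigma,\qquad M=\lfloor\epsilon e^\theta\rfloor .$$
We assume $a+\delta<\gamma$ and $M\ge1$. Write $X=V+T+E$, where the terms are independent Gaussian blocks with per-letter variances $\gamma-a-\delta$, $\delta$ and $a$. Since $a\ge s$, ENCx can draw $(V,T)$ from $U$.

*1) First stage.* ENCx sends $\Pi_1=(V,T_1,\dots,T_M)$. Here $T_J=T$ at a uniformly chosen position $J$, and the other entries are independent $\mathcal N(0,\delta I)$ vectors. Thus $J$ is independent of $\Pi_1$.

*2) Second stage.* Let $\imath(t)$ be the logarithm of the ratio of the densities of $\mathcal N(t,(1+a)I)$ and $\mathcal N(0,(1+a+\delta)I)$ at $Y-V$. ENCy sends $A=1$ if $\imath(T_j)\ge\theta$ for some $j$, and $A=0$ otherwise.

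*3) Third stage.* If $A=0$, ENCx sends $J$, and the preview is $V+T$. If $A=1$, the preview is $V$. In both cases ENCx appends the Wyner–Ziv description of $U$.

*4) Fourth stage.* ENCy forwards its estimate of $X$.

Write $\varphi$ and $Q$ for the standard normal density and tail, and $h_b$ for the binary entropy. Let $p=\Pr(\imath(T)\ge\theta)$ and $\bar p=\Pr(A=1)$. The rate of ENCy before the preview is at most $h_b(\bar p)/N$.

**Lemma 2.** *The number $p$ does not depend on $a$. Moreover, $p\le\bar p\le(1+\epsilon)p$ and*
$$Ng(\Pi)\ge\tfrac N2\log(1+a)+(1-\epsilon)p\log M-h_b(\bar p)-\bar p\log2.\tag{8}$$
*If $\gamma$ and $z$ are fixed, $N\to\infty$, $\beta\to0$ and $\epsilon a\to0$, then $p\to Q(z)$ and*
$$\mathbb E|X-\hat X|^2\le Na+\bar p(1+a)\sigma^2+\sigma\big(2a\varphi(z)+o(1)\big).\tag{9}$$

*Proof.* Let $B=\{\imath(T)\ge\theta\}$, and let $F$ be the event that some entry $j\ne J$ passes the threshold. By a change of measure, each such entry passes with probability $\mathbb E[e^{-\imath(T)}1_B]\le e^{-\theta}p$. Hence $\Pr(F)\le\epsilon p$. Since $\{A=1\}=B\cup F$, the bounds on $\bar p$ follow.

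The chain rule gives
$$I(Y;\Pi)=I(Y;V,T)+H(A|\Pi_1,J)-I(Y;J|\Pi),$$
where
$$I(Y;J|\Pi)=\bar p\,H(J|\Pi_1,A=1)-\bar p\,H(J|Y,\Pi_1,A=1).$$
We have $H(J|\Pi_1,A)=\log M-I(J;A|\Pi_1)$ and $H(J|\Pi_1,A=0)\le\log M$. Therefore
$$\bar p\,H(J|\Pi_1,A=1)\ge\bar p\log M-I(J;A|\Pi_1).$$
When $A=1$, guessing the first entry that passes the threshold fails only on $F$. Fano's inequality gives
$$\bar p\,H(J|Y,\Pi_1,A=1)\le\bar p\log2+\Pr(F)\log M .$$
Finally, $H(A|\Pi_1,J)+I(J;A|\Pi_1)\le h_b(\bar p)$ and $I(X;Y)-I(Y;V,T)=\frac N2\log(1+a)$. Together these prove (8).

For (9), write $T=\sqrt\delta\,\Gamma_1$ and $E+Z=\sqrt{1+a}\,\Gamma_2$, with $\Gamma_1,\Gamma_2$ independent standard Gaussian vectors. Let $S=\langle\Gamma_1,\Gamma_2\rangle/\sqrt N$. Then
$$\imath(T)=\tfrac N2\log(1+\beta)+\frac{2\sigma S+\beta(|\Gamma_1|^2-|\Gamma_2|^2)}{2(1+\beta)} .$$
This law does not involve $a$. The fraction divided by $\sigma$ differs from $S$ by $O(\sqrt\beta)$ in $L^2$. Since $S$ is asymptotically standard normal and $\mathbb ES^2=1$, we get $p\to Q(z)$ and $\mathbb E[S1_B]\to\varphi(z)$.

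The preview error is
$$\mathbb E|X-\hat X|^2=Na+\mathbb E\big[A|T|^2\big]+2\,\mathbb E\big[A\langle T,E\rangle\big].$$
By Cauchy–Schwarz,
$$\mathbb E\big[A|T|^2\big]\le\bar pN\delta+\delta\sqrt{2N}=\bar p(1+a)\sigma^2+o(\sigma).$$
The event $B$ is determined by $(T,E+Z)$, and the conditional mean of $E$ given this pair is $\frac a{1+a}(E+Z)$. Hence $2\,\mathbb E[1_B\langle T,E\rangle]=2a\sigma\,\mathbb E[S1_B]$. The event $F\setminus B$ contributes at most $2\sqrt{\epsilon N\delta a}=o(\sigma)$ to the last term. This proves (9). ∎

### B. The gain of four stages

**Theorem 2.** *Assume (1). There are $c,r_0>0$, depending on $(\gamma,d,d')$, such that*
$$G_4(r)\ge G_{\rm HB}+c\,r^{2/3}\qquad\text{for }0<r<r_0 .$$

*Proof.* Since $zQ(z)/\varphi(z)\to1$ as $z\to\infty$, we can fix $z$ with
$$\Delta:=zQ(z)-\frac d{1+d}\,\varphi(z)>0 .$$
Take $N=\lceil(\log2)/r\rceil$, $\beta=(\Delta^2/N)^{1/3}$ and $\epsilon=N^{-2}$. The rate of ENCy is then at most $r$. Also, $\sigma$ is of order $N^{1/3}$ and $\Delta\sigma/N=\beta^2$. Define $a$ by
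$$(1+a)(1+p\beta)=1+d-\big(2d\varphi(z)+\Delta\big)\frac\sigma N .\tag{10}$$
As $r\to0$ we have $a\to d$, so the parameters are valid. By (9) and (10), the preview distortion per letter is at most $d-(\Delta-o(1))\sigma/N$, which is less than $d$.

Since $\log M=\theta-O(\log N)$, inequality (8) gives
$$g(\Pi)\ge\tfrac12\log(1+a)+\tfrac p2\log(1+\beta)+\big(zQ(z)-o(1)\big)\frac\sigma N .$$
Using $p\log(1+\beta)\ge\log(1+p\beta)-\beta^2/2$ and then (10), we obtain
$$g(\Pi)\ge G_{\rm HB}+\Big(\frac\Delta2-o(1)\Big)\frac\sigma N-\frac{\beta^2}4=G_{\rm HB}+\Big(\frac14-o(1)\Big)\beta^2 .$$
Since $\beta^2$ is of order $r^{2/3}$, Lemma 1(b) completes the proof. ∎

### C. A converse for any number of stages

Both codes correlate the preview error with $Z$. The next lemma shows that such a correlation forces the conditional law of $Y$ away from a Gaussian. It resembles Talagrand's transportation inequality [18], but it concerns a prescribed coupling. Its proof uses the symmetrization of the Schur test.

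**Lemma 3.** *Let $\nu$ be a probability measure on $\mathbb R^n$, and let $A,B$ be random vectors with finite second moments. Suppose that the law of $A$ given $B=y$ is proportional to $e^{\langle x,y\rangle-|x|^2/2}\,\nu(dx)$. The law of $B$ is arbitrary. Then for every $\tau\ge0$,*
$$\tau\,\mathbb E\langle A,B-A\rangle-\frac{\tau^2}2\,\mathbb E|A|^2\le D_{\rm KL}\big(P_B\,\big\|\,\mathcal N(0,I)\big).\tag{11}$$

*Proof.* Define the positive continuous functions
$$F_t(y)=\int e^{t\langle x,y\rangle-t^2|x|^2/2}\,\nu(dx),\qquad q=\frac{F_{1+\tau}}{F_1}.$$
By hypothesis,
$$q(y)=\mathbb E\Big[e^{\tau\langle A,B-A\rangle-\tau^2|A|^2/2}\,\Big|\,B=y\Big].$$
Let $\Gamma$ be a standard Gaussian vector. By Jensen's inequality and the Gibbs variational inequality, the left side of (11) is at most
$$\mathbb E\log q(B)\le D_{\rm KL}\big(P_B\,\|\,\mathcal N(0,I)\big)+\log\mathbb E\,q(\Gamma).$$
It suffices to show that $\mathbb E\,q(\Gamma)\le1$.

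Let $\Gamma,\Gamma'$ be jointly Gaussian standard vectors with cross-covariance $I/(1+\tau)$. A Gaussian integral gives
$$\mathbb E[F_{1+\tau}(\Gamma')\,|\,\Gamma]=F_1(\Gamma).\tag{12}$$
Let $\chi$ be the indicator of a centered ball and put $m=\mathbb E[(\chi q)(\Gamma)]$, which is finite and positive.

The vectors $\Gamma,\Gamma'$ are conditionally i.i.d. given a common Gaussian component. Jensen's inequality therefore gives the first line below. The second uses $uv\le(u^2+v^2)/2$, and the third uses symmetry and (12):
$$\begin{aligned}
m^2&\le\mathbb E\big[(\chi q)(\Gamma)\,(\chi q)(\Gamma')\big]\\
&\le\tfrac12\,\mathbb E\Big[F_{1+\tau}(\Gamma)F_{1+\tau}(\Gamma')\Big(\frac{\chi(\Gamma)}{F_1(\Gamma)^2}+\frac{\chi(\Gamma')}{F_1(\Gamma')^2}\Big)\Big]\\
&=m .
\end{aligned}$$
Thus $m\le1$. Letting the ball grow finishes the proof. ∎

**Theorem 3.** *Assume (1). For every $k\ge2$ and $r\ge0$,*
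$$G_k(r)\le d-\tfrac12\big(\sqrt d-\sqrt{2r}\big)_+^2\tag{13}$$
*and*
$$G_k(r)\le G_{\rm HB}+\tfrac12\log\big(1+\min\{1,\sqrt{2r}\}\big).\tag{14}$$

*Proof.* The bounds are continuous in the parameters, so we omit the slack in the constraints. Take a code and let $\Pi$ be as in Lemma 1(a). Put
$$\tilde d=\tfrac1n\mathbb E|X-\hat X|^2\le d,\qquad \kappa=\tfrac1n\mathbb E\langle X-\hat X,Z\rangle ,$$
so that $\mathbb E|Y-\hat X|^2=n(1+\tilde d+2\kappa)$.

Given $X$ and the shared randomness, $\Pi$ is determined by ENCy's messages. Hence $I(Z;X,\Pi)\le nr$. A law with mean $\mu$ has divergence at least $|\mu|^2/2$ from $\mathcal N(0,I)$, so
$$\mathbb E\big|\mathbb E[Z|X,\Pi]\big|^2\le n\min\{1,2r\}.$$
The error $X-\hat X$ is a function of $(X,\Pi)$. By Cauchy–Schwarz,
$$\kappa\le\sqrt d\,\min\{1,\sqrt{2r}\}.\tag{15}$$
The Gaussian maximum-entropy bound gives $g(\Pi)\le\frac12\log(1+d+2\kappa)$. With (15), the inequality $2\sqrt d\le1+d$ and Lemma 1(a), this proves (14).

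For (13), let $n\mathcal D$ be the average divergence of the law of $Y-\hat X$ given $\Pi$ from $\mathcal N(0,I)$. By (2),
$$g(\Pi)=\tilde d/2+\kappa-\mathcal D.\tag{16}$$
Fix the shared randomness and a message sequence of positive probability, with preview $\hat x$. The source pairs that produce this sequence form a product set $\mathcal S_X\times\mathcal S_Y$.

Conditionally on this set, the law of $X$ given $Y=y$ is proportional to $e^{-|y-x|^2/2}1_{\mathcal S_X}(x)P_X(dx)$. So Lemma 3 applies to $A=X-\hat x$ and $B=Y-\hat x$, with $\nu$ the law of $X-\hat x$ given only that $X\in\mathcal S_X$. Here $B-A=Z$. Averaging (11) over $\Pi$ gives
$$\mathcal D\ge\tau\kappa-\tau^2\tilde d/2 .$$
Substituting into (16),
$$g(\Pi)\le\frac{1+\tau^2}2\,d+(1-\tau)\kappa .$$
Take $\tau=\min\{1,\sqrt{2r/d}\}$. If $\tau<1$, then (15) gives $\kappa\le\tau d$. In either case,
$$g(\Pi)\le d-\tfrac d2(1-\tau)^2 ,$$
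which proves (13). ∎

### D. Tightness at high resolution

**Theorem 4.** *Fix $\gamma>0$, $\lambda>0$ and $k\ge4$. If $d\to0$ and $d'/d\to0$, then*
$$\frac{G_k(\lambda d)}d\ \longrightarrow\ 1-\tfrac12\big(1-\sqrt{2\lambda}\big)_+^2 .$$

Since $G_{\rm HB}/d\to\frac12$, the saving is doubled in this limit exactly when $\lambda\ge\frac12$. Stages beyond the fourth add nothing to first order.

*Proof.* The upper bound is (13). For the lower bound, fix $0<b<\min\{1,\sqrt{2\lambda}\}$ and a large $\sigma$, and let $p_0=Q(b\sigma)$. Use the protocol of Sec. IV-A with
$$a=s,\qquad z=b\sigma,\qquad \epsilon=\frac1\sigma,\qquad N=\Big\lceil\frac{(1+2\epsilon)p_0\sigma^2}d\Big\rceil,\qquad \beta=\frac{\sigma^2}N .$$

First let $d\to0$ with $\sigma$ fixed. Then $N\to\infty$, $\beta\to0$, $Ns\to0$ and $Nd\to(1+2\epsilon)p_0\sigma^2$. Lemma 2 gives $p\to p_0$ and
$$\mathbb E|X-\hat X|^2\le(1+\epsilon)p_0\sigma^2+o(1).$$
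The preview constraint therefore holds for small $d$. Also, $\theta\to(\frac12+b)\sigma^2$.

Write $o_\sigma(1)$ for a term that vanishes as $\sigma\to\infty$. Since $\log(1/p_0)=(b^2/2+o_\sigma(1))\sigma^2$,
$$\limsup_{d\to0}\frac{h_b(\bar p)}{Nd}\le\frac{b^2}2+o_\sigma(1).$$
For large $\sigma$ the right side is less than $\lambda$, so ENCy meets its rate constraint. By (8) and $\log M\ge\theta-\log(2\sigma)$,
$$\liminf_{d\to0}\frac{g(\Pi)}d\ge\frac12+b-\frac{b^2}2-o_\sigma(1)=1-\frac{(1-b)^2}2-o_\sigma(1).$$
Apply Lemma 1(b), let $\sigma\to\infty$, and then let $b$ increase to $\min\{1,\sqrt{2\lambda}\}$. ∎

## V. Conclusions

In the preview problem under (1), overhearing strictly lowers the sum-rate of two Gaussian encoders, and three stages suffice. The gain per overheard bit is unbounded, although jointly Gaussian protocols show no gain at all. The total gain is at most half a bit per sample by (14). In the high-resolution limit of Theorem 4, we found the saving to first order as a function of the overheard rate.

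We have not determined the full multistage region, and the constants in Theorems 1 and 2 are not optimized and may be small. At fixed distortions and small $r$, the gain with four or more stages lies between the orders $r^{2/3}$ and $r^{1/2}$. With three stages it lies between $r\log^2(1/r)$ and $r^{1/2}$. Both exact orders remain open.

## Appendix: Proof of Lemma 1(b)

We use two published results.

*Strong functional representation* [19]. If $I=I(A;B|C)$ is finite, then $B$ can be realized as a function of $(A,C,\Omega)$, where $\Omega$ is independent of $(A,C)$ and $H(B|C,\Omega)\le I+\log(I+1)+O(1)$. The last term is an absolute constant.

*Wyner–Ziv coding for general sources* [20]. Let the encoder and decoder observe i.i.d. copies of $A$ and $B$. Let $X$ be a square-integrable component of $A$, and let $U\to A\to B$ be a Markov chain. Then every rate above $I(A;U|B)$ asymptotically achieves the squared error $\mathbb E|X-\mathbb E[X|U,B]|^2$.

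Let $\xi$ and $\xi'$ be the private randomness of ENCx and ENCy, where $\xi$ includes the noise that generates $U$. The Markov chain $\xi\to X\to Y\to\xi'$ persists after conditioning on each message, because the message is a function of one encoder's variables and the past. Consequently:

- each message is independent of the listener's source, given the speaker's source and the past;
- $U\to(X,\Pi)\to(Y,\Pi)$ is a Markov chain.

Apply functional representation stage by stage to $m$ independent blocks, with fresh shared randomness at each stage. By the first property, this reproduces the joint law of $(X,Y,\Pi)$ exactly. Stage $j$ has conditional entropy at most
$$m\,I(X,Y;\Pi_j|\Pi_1,\dots,\Pi_{j-1})+O(\log m).$$
Fixed-length lossless coding of many such superblocks approaches these rates with vanishing failure probability. As $m\to\infty$, the total per block tends to $I(X,Y;\Pi)$, and ENCy's share is at most $Nr$ in the limit.

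At stage $k-1$, ENCx appends a Wyner–Ziv message with $A=(X,\Pi)$, $B=(Y,\Pi)$ and auxiliary variable $U$. Its rate per block is $I(X;U|Y,\Pi)$, and it lets ENCy estimate $X$ with distortion at most $d'$. At stage $k$, ENCy forwards a fine scalar quantization of this estimate. Clipping both reconstructions to a large fixed interval adds arbitrarily little distortion and makes the contribution of coding failures vanish.

Admissibility gives $I(X;\Pi|U,Y)=0$. The charged rate per block is therefore
$$I(X,Y;\Pi)+I(X;U|Y,\Pi)=I(Y;\Pi)+I(X;U|Y)=\tfrac N2\log\frac\gamma{d'}-Ng(\Pi).\qquad∎$$

## References

[1] Z. Chen, G. Barrenetxea, and M. Vetterli, "Distributed successive approximation coding using broadcast advantage: The two-encoder case," arXiv:1010.3519, 2010.

[2] Z. Chen, G. Barrenetxea, and M. Vetterli, "Distributed successive refinement of multiview images using broadcast advantage," *IEEE Trans. Image Process.*, 2012.

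[3] A. B. Wagner, S. Tavildar, and P. Viswanath, "Rate region of the quadratic Gaussian two-encoder source-coding problem," *IEEE Trans. Inf. Theory*, 2008.

[4] C. Heegard and T. Berger, "Rate distortion when side information may be absent," *IEEE Trans. Inf. Theory*, 1985.

[5] T. A. Courtade, "Strengthening the entropy power inequality," arXiv:1602.03033, 2016.

[6] A. H. Kaspi and T. Berger, "Rate-distortion for correlated sources with partially separated encoders," *IEEE Trans. Inf. Theory*, 1982.

[7] A. H. Kaspi, "Two-way source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, 1985.

[8] L. Rey Vega, P. Piantanida, and A. O. Hero, "The three-terminal interactive lossy source coding problem," *IEEE Trans. Inf. Theory*, 2017.

[9] N. Ma and P. Ishwar, "Interaction strictly improves the Wyner–Ziv rate-distortion function," in *Proc. IEEE ISIT*, 2010.

[10] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, 1991.

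[11] A. H. Kaspi, "Rate-distortion function when side-information may be present at the decoder," *IEEE Trans. Inf. Theory*, 1994.

[12] E. Perron, S. Diggavi, and E. Telatar, "The Kaspi rate-distortion problem with encoder side-information: Gaussian case," EPFL technical report.

[13] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, 2012.

[14] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, 2011.

[15] F. Shirani and S. S. Pradhan, "Finite block-length gains in distributed source coding," in *Proc. IEEE ISIT*, 2014.

[16] P. Noorzad, M. Effros, and M. Langberg, "The unbounded benefit of encoder cooperation for the $k$-user MAC," *IEEE Trans. Inf. Theory*, 2018.

[17] Z. Zhang, "Partial converse for a relay channel," *IEEE Trans. Inf. Theory*, 1988.

[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

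[19] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[20] A. D. Wyner, "The rate-distortion function for source coding with side information at the decoder—II: General sources," *Information and Control*, 1978.
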